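# Limits of Regret Based Security Strategies in Zero-Sum Stochastic Games with a Partially Informed Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers finite $N$-stage zero-sum stochastic games in which actions are public, one player controls the transitions, and the other never observes the state. When the controller sees the state exactly, Li, Langbort and Shamma showed that the uninformed player can replace the history by a finite-dimensional regret vector. After rounding, $O(\log N)$ bits of memory suffice for any inverse-polynomial loss. We ask how far this extends when the controller only sees which cell of a partition contains the state, with at most $H$ states per cell.

The regret becomes a convex function. For $H\ge2$, a memory of $m\le N$ bits gives a total loss of $O(N^2m^{-(H+1)/(H-1)})$. Two constructions show that little more is possible when $H$ is large. For $H\ge4$ and $\eta>0$, there are a fixed game and a constant $c>0$ such that every strategy with at most $cN$ bits loses $\Omega(N^{1-2/(H-3)-\eta})$. For $H\ge5$, $0<a<1-4/H$ and $\varepsilon>0$, there is a fixed intrusion detection game with value at most $\varepsilon N$ in which every strategy with $N^a$ bits concedes at least $(1/2-o(1))N$. Always raising the alarm concedes at most $N/2$. The lower bounds allow randomized, time-dependent strategies, and they carry over to games with coupled private types on both sides.

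## 1 INTRODUCTION

A monitor that protects a computer system sees a long stream of activity and can store only a summary of it. Its opponent knows more about the system, but seldom everything: an intruder may not know the contents of a buffer, or whether an exploit has taken effect. It is therefore useful to know whether the short summaries provided by game theory remain valid when the opponent's knowledge is incomplete.

Two such summaries are available when one player observes and controls the state. The informed player can use the opponent's belief [2]. The uninformed player can use a vector of promised payoffs, which comes from the dual games of De Meyer [3] and Rosenberg [4]. Li, Langbort and Shamma [1] call this vector the *regret*. They prove that the uninformed player has a security strategy depending only on the regret and the stage, and they suggest that regret may also serve when both players have private types. This holds for independent fixed types [5], and for types that evolve under separate transition laws [6]. For a controller who is better informed but does not see the state, Gensbittel, Oliu-Barton and Venel [7] established the uniform value.

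Less is known about when compression is impossible. Tang, Subramanian and Teneketzis [8] study which information states preserve equilibria. Chatterjee and Doyen [9] prove large memory lower bounds for qualitative objectives, as functions of the size of the game. Kutay, Eryilmaz and Shroff [10] bound the performance of finite-memory controllers in one-player problems. We know of no earlier lower bound for games with a more informed controller that grows polynomially with the horizon in one fixed game.

This paper changes one assumption of [1]: the controller sees the state only up to a cell of at most $H$ states. The uninformed player can still forget his own actions, but in general he can no longer compress those of his opponent to polylogarithmic size. Measuring loss in total payoff over $N$ stages, we prove the following.

| | In every game with $H\ge2$ (Theorem 1) | In some fixed game (Theorems 2 and 3) |
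|---|---|---|
| Loss with $cN$ bits, for small $c>0$ | $O(N^{1-2/(H-1)})$ | $\Omega(N^{1-2/(H-3)-\eta})$, for any $\eta>0$ and $H\ge4$ |
| Bits needed for loss $o(N)$ | $N^a$ suffice if $a>1-\frac{2}{H+1}$ | $N^a$ fail if $a<1-\frac4H$ and $H\ge5$ |

Thus the worst-case exponent is $1-(2+o(1))/H$ in the first row and $1-\Theta(1/H)$ in the second. For $H=1$, logarithmic memory suffices in both rows. The state and action sets of the examples depend on the parameters in the theorems, but not on $N$.

Several ingredients are classical. The upper bound uses Bronshtein's entropy bound for convex functions [11], and the examples are guided by the packing of such functions by caps on a paraboloid [12]. Embedding linear maps in stochastic matrices goes back to Turakainen [13], and comparing long words through exponentially rare events goes back to Freivalds [14]. Our information inequality is of the kind used for approximate membership [15] and bounded-storage cryptography [16]. The alarm in Section 5 is a test martingale in the sense of Ville [17].

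Section 2 defines the model. Section 3 constructs regret based strategies with bounded memory. Section 4 gives a game that requires linear memory, and Section 5 gives the intrusion detection game.

## 2 Problem statement

Write $\Delta(K)$ for the probability distributions on a finite set $K$. The symbol $|\cdot|$ denotes cardinality, word length or Euclidean norm. Logarithms and Kullback–Leibler divergences are in base 2. Positive constants $c,C$ may change between occurrences and may depend on the game, but never on the horizon or the memory size.

A game is specified by:

- finite sets $K$ of states and $A,B$ of actions of players 1 and 2;
- payoff matrices $M_k\in\mathbb R^{|A|\times|B|}$, which player 1 maximizes and player 2 minimizes;
- an initial distribution $p_0$ and transition matrices $Q_a$, $a\in A$;
- a partition of $K$ into *cells*.

At stage $t$, player 1 learns the cell containing $k_t$. The players then choose $a_t$ and $b_t$ simultaneously, and both actions are announced. The payoff $M_{k_t}(a_t,b_t)$ is not observed, and $k_{t+1}$ is drawn from $Q_{a_t}(k_t,:)$. The action histories are $I_t=(a_1,\dots,a_{t-1})$ and $J_t=(b_1,\dots,b_{t-1})$.

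The *ambiguity* $H$ is the size of the largest cell. The model of [1] is the case $H=1$.

Let $\gamma_N(\sigma,\tau)$ be the expected sum of the first $N$ payoffs, and let $v_N$ be the value under perfect recall. A *security strategy* of player 2 holds $\gamma_N$ to at most $v_N$.

For an integer $m\ge1$, an *$m$-bit strategy* of player 2 has a memory $Z_t$ with at most $2^m$ values. The law of $b_t$ depends on $(t,Z_t)$, and the law of $Z_{t+1}$ depends on $(t,Z_t,a_t,b_t)$. These laws, and that of $Z_1$, are arbitrary and may depend on $N$. In particular, computation and a clock are free. The *loss* with $m$ bits is

$$
\mathcal L_N(m)=\inf_{\tau\ m\text{-bit}}\ \max_\sigma\ \gamma_N(\sigma,\tau)-v_N\ \ge 0 .
$$

## 3 Regret based strategies of the uninformed player

### 3.1 $J_t$ independent security strategies and regret functions

A *plan* is a strategy $y=(y_{I_t})$ of player 2 whose mixed action depends only on $I_t$. One conclusion of [1] holds for every ambiguity.

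**Proposition 1.** *Player 2 has a security strategy that is a plan.*

*Proof.* Let $\tau$ be a security strategy, and let $y_{I_t}$ be the law of $b_t$ when $\tau$ is run against the fixed sequence $I_t$. Suppose that $\sigma$ ignores player 2's actions. Then the law of the states and of player 1's actions does not depend on player 2's strategy. Given these variables, $b_t$ has law $y_{I_t}$ under both $\tau$ and $y$. Hence $\gamma_N(\sigma,y)=\gamma_N(\sigma,\tau)\le v_N$.

Against $y$, player 2's actions are independent noise given player 1's actions, and they do not affect the transitions. So player 1 has a best response that ignores them. ∎

Storing $I_t$, which takes $O(N)$ bits, therefore gives zero loss.

Let $y$ be an $n$-stage plan and $q$ a distribution supported in one cell. Define $f_y(q)$ as player 1's best payoff against $y$ when the initial state has law $q$. We call $-f_y$ the *regret function* of $y$. For $H=1$ it is a vector indexed by $K$, as in [1]. In general, on each cell, $f_y$ is a maximum of linear functions whose coefficients have absolute value at most $Cn$.

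We use the following theorem of Bronshtein [11]; see also [12, Theorem 3.2]. For $0<\delta\le1/2$, the convex functions on $[0,1]^d$ with a given uniform bound and Lipschitz constant can be covered by $2^{C\delta^{-d/2}}$ balls of radius $\delta$ in the supremum norm.

**Lemma 1.** *For $n\le N$ and $0<\delta\le1/2$, there is a set $\mathcal C_n$ of $n$-stage plans such that every $n$-stage plan $y$ has a representative $y'\in\mathcal C_n$ with $f_{y'}\le f_y+\delta N$. Its size satisfies $\log|\mathcal C_n|\le C\delta^{-(H-1)/2}$ if $H\ge2$, and $\log|\mathcal C_n|\le C\log(1/\delta)$ if $H=1$.*

*Proof.* On a cell of size $h\ge2$, parametrize $q$ by $h-1$ of its coordinates. Then $f_y/N$ is a maximum of affine functions with bounded coefficients. It therefore extends to a bounded Lipschitz convex function on $[0,1]^{h-1}$. Cover these functions by balls of radius $\delta/2$. On a singleton cell, use $O(1/\delta)$ intervals of length $\delta$.

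Take the product of the covers over all cells, and select one plan from each product set that contains some $f_y/N$. ∎

### 3.2 A bounded memory algorithm and its guarantee

Write $y|I$ for the continuation of $y$ after the history $I$. The following algorithm rounds the regret once every $L$ stages.

**Algorithm 1.**

1. Let $y\in\mathcal C_N$ represent a security plan.
2. For the next $L$ stages, or until the game ends, store the index of $y$ and player 1's actions $I$ since the start of the block. Play according to $y_I$.
3. If $n>0$ stages remain, replace $y$ by the representative of $y|I$ in $\mathcal C_n$, erase $I$, and return to step 2.

**Theorem 1.** *In every game of ambiguity $H\ge2$,*

$$
\mathcal L_N(m)\le C\,N^2\,m^{-(H+1)/(H-1)}\qquad(1\le m\le N).
$$

*If $H=1$, then for every $r>0$ there is $C_r$ such that $\mathcal L_N(\lceil C_r\log N\rceil)\le N^{-r}$ for all $N\ge2$.*

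*Proof.* Dynamic programming gives

$$
f_y(q)=\max_\sigma\mathbf E\Big[\sum_{t=1}^L M_{k_t}(a_t,:)\,y_{I_t}+f_{y|I_{L+1}}(q')\Big].
$$

Here $\sigma$ ranges over $L$-stage strategies that ignore player 2's actions, and $q'$ is player 1's posterior at stage $L+1$. The law of $(I_{L+1},q')$ does not depend on $y$. Thus raising every continuation function by at most a constant raises $f_y$ by at most that constant.

Algorithm 1 makes $\lceil N/L\rceil$ replacements. By backward induction its loss is at most $\lceil N/L\rceil\delta N$. It uses at most $L\log|A|+\max_n\log|\mathcal C_n|$ bits.

For $H\ge2$ and large $m$, take $L=\lfloor m/(2|A|)\rfloor$ and $\delta=Cm^{-2/(H-1)}$, with $C$ large enough that the index fits in $m/2$ bits. This gives the stated bound. For bounded $m$, the bound follows from $\mathcal L_N(m)=O(N)$.

For $H=1$, take $L=1$ and $\delta=N^{-r-2}$. ∎

The case $H=1$ is a rounded form of the result of [1] and serves as a baseline. For $H\ge2$, the size of $\mathcal C_n$ reflects the variety of all convex functions. It is not evident that a single finite game can force player 2 to keep track of such variety. The next two sections show that it can.

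## 4 Memory lower bounds for the uninformed player

In both examples, player 1 publishes a list of words and secretly stores one of them in a hidden register. He later announces another word, and player 2 needs to know whether its reversal was on the list. The register has a fixed number of states, yet it can test words of any length.

We describe a state by a visible part, which is its cell, and a hidden part. Symbols that Nature *shows* to player 1 belong to the visible part. Player 2 does not see them.

### 4.1 A hidden register

Fix $d\ge1$ and a simplex $S\subset\mathbb R\times\mathbb R^d\times\mathbb R$ with rational vertices that contains the cube $[-2d,2d]^{d+2}$. Let $\Lambda$ be an integer bounding the supremum norm on $S$. For an integer $g\ge3\Lambda$, put

$$
D=\{1,\dots,g-2\}^d,\qquad G=|D|,\qquad \lambda=\frac1{2\Lambda g^2}.
$$

Elements of $D$ are called *letters*. Note that $G\ge4$ and that $\Lambda$ does not depend on $g$.

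For a letter $j$ and a point $\omega=(\omega_0,\omega_1,\omega_2)$, define

$$
\begin{aligned}
\mathrm{push}_j(\omega)&=\Big(1,\ \frac{\omega_1+j}{g},\ \frac{\omega_2+2j\cdot\omega_1+|j|^2}{g^2}\Big),\\
\mathrm{pop}_j(\omega)&=\lambda\big(\omega_0,\ g\omega_1-\omega_0j,\ g^2\omega_2-2g\,j\cdot\omega_1+\omega_0|j|^2\big).
\end{aligned}
$$

Both maps are affine, and pop is linear. On $S$, the coordinates of push are at most $\frac13+\frac{2d}3+d\le2d$ in absolute value. Those of pop are at most $\lambda\Lambda g^2(1+3d)\le2d$. Hence both maps send $S$ into itself.

The *register* is a hidden vertex of $S$, so it has $d+3$ states. To apply one of these maps $F$ to a vertex $\omega$, draw a new vertex using the barycentric coordinates of $F(\omega)$. The expected vertex is then transformed by $F$. To *reset* the register, draw a vertex with mean $(1,0,0)$.

**Lemma 2.** *Reset the register, push the letters of a word $u$, and pop the letters of a word $w$. The expected vertex is then $\lambda^{|w|}(1,\xi,|\xi|^2)$, where $\xi=0$ if $w$ is the reversal of $u$, and $|\xi|\ge1/g$ otherwise.*

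*Proof.* With $\psi(x)=(1,x,|x|^2)$, we have

$$
\mathrm{push}_j\,\psi(x)=\psi\big((x+j)/g\big),\qquad \mathrm{pop}_j\,\psi(x)=\lambda\,\psi(gx-j).
$$

Define $x(\emptyset)=0$ and $x(uj)=(x(u)+j)/g$. The claimed formula follows with $\xi=g^{|w|}(x(u)-x(\bar w))$, where $\bar w$ is the reversal of $w$. Every coordinate of $x(\cdot)$ lies in $[0,1-\frac1{g-1}]$.

Suppose $u\ne\bar w$. Delete their longest common suffix, leaving $u'$ and $w'$. Then $\xi=g^{|w'|}(x(u')-x(w'))$. If one of these words is empty, every coordinate of the other's image is at least $1/g$. Otherwise their last letters differ in some coordinate. In that coordinate, $g(x(u')-x(w'))$ has absolute value at least $\frac1{g-1}$. Both cases give $|\xi|\ge1/g$. ∎

### 4.2 Rounds

Player 1's action set is $A=D\cup\{+,-,\#,!\}$. A *round* consists of any number of *entries* followed by one *query*:

$$
\text{entry: }\ \pm\,u\,\#,\qquad\qquad \text{query: }\ \#\,w\,\#,\qquad\qquad u,w\in D^*.
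$$

The query is *listed* if its reversal is the word of some entry of that round. The visible part of the state tracks the position in this syntax. Any action that violates the rules leads to an absorbing state, the *trap*.

Before each word is opened, Nature shows a fresh fair sign. An entry is *marked* if its opening sign equals the sign shown. Player 1 can therefore choose which entries to mark without revealing his choice.

A *$(p,\beta)$-fuse* on a word is a hidden bit that is lit with probability $p$ when the word is opened. A lit fuse survives each letter with probability $\beta$, and an unlit fuse stays unlit. Given player 1's information when he closes a word of length $\ell$, the fuse is lit with probability $p\beta^\ell$.

Fix a rational $\mu\in(0,1)$. A fair coin, visible to player 1, selects one of two modes for the round.

- **Recall mode.** A marked entry resets the register and pushes its letters. Unmarked entries leave the register unchanged. The query may be opened only after an entry of this round has been marked. Its letters are chosen freely and are popped.
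- **Dictation mode.** Each entry carries a $(1,\mu/G)$-fuse. If the fuse is lit when the entry closes, the state moves to the trap. At each stage inside the query, Nature shows a fresh uniform letter. Player 1 must play that letter or close the query.

These rules need only finitely many states. Nothing that player 1 sees before he closes the query depends on the register's current contents. So Lemma 2 also holds conditionally on his information at that time, with $u$ the last marked entry.

The next lemma says that a list long enough to contain the dictated query carries a corresponding risk of the trap.

**Lemma 3.** *Under any strategies, and for any $t$,*

$$
\mathbf E\sum_w\mu^{|w|}\le \mathbf P(k_{t+1}=\text{trap}),
$$

*where the sum is over listed queries closed in dictation mode by stage $t$.*

*Proof.* Condition on the history when a query opens. The query can equal the reversal of a given entry $u$ only if the first $|u|$ letters shown spell that reversal. This has probability at most $G^{-|u|}$.

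The left side is therefore at most $\mathbf E\sum_u(\mu/G)^{|u|}$, summed over entries closed in dictation mode by stage $t$. Each summand is the conditional probability that its entry leads to the trap. These events are disjoint, because the trap is absorbing. ∎

In an *honest $(n,\ell)$-round*, player 1 plays $n$ entries with independent uniform words $U_1,\dots,U_n$ of length $\ell$. He marks only the $i$th, where $i$ is independent and uniform. His query is the reversal of $U_i$ in recall mode, and the first $\ell$ letters shown in dictation mode.

Such a round lasts $(n+1)(\ell+2)$ stages. In dictation mode it leads to the trap with probability at most $n(\mu/G)^\ell$. If trapped, player 1 continues with his own coins in place of Nature's, so his action sequence is independent of this event.

**Lemma 4.** *Suppose that player 2 uses an $m$-bit strategy, and that player 1 plays an honest $(n,\ell)$-round, independent of the past, followed by a fixed action sequence. Let $P_t^{\rm r}$ and $P_t^{\rm d}$ be the laws of $b_t$ at a stage after the round, in recall and dictation mode respectively. Then*

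$$
\mathrm{KL}(P_t^{\rm r}\,\|\,P_t^{\rm d})\le m/n.
$$

*Proof.* Let $Z$ be player 2's memory after the last entry. The opening signs are fair and independent of $i$ and the words. Hence $i$ is independent of $(Z,U_1,\dots,U_n)$, and $Z$ has the same law in both modes.

The pair consisting of $Z$ and the reversed query is $(Z,U_i)$ in recall mode. In dictation mode it is $(Z,U)$, with $U$ independent and uniform. By convexity of divergence and independence of the words, the divergence between these two laws is at most

$$
\frac1n\sum_{h=1}^n \mathrm I(Z;U_h)\le\frac1n\,\mathrm I(Z;U_1,\dots,U_n)\le\frac mn,
$$

where $\mathrm I$ is mutual information. The action $b_t$ is obtained from this pair by the same random map in both modes. The data processing inequality completes the proof. ∎

### 4.3 A game that requires linear memory

**Theorem 2.** *For every $H\ge4$ and $\eta>0$, there is a game of ambiguity $H$, with rational data and $|B|=2$, such that $v_N=0$ for all $N$ and, for some $c>0$,*

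$$
\mathcal L_N(m)\ge c\,N\,m^{-2/(H-3)-\eta}\qquad(1\le m\le cN).
$$

*Proof.* Take $d=H-3$, $\mu=2\lambda$ and $B=\{\text{recall},\text{dictation}\}$. The game consists of one round, followed by absorption.

- In recall mode, closing the query freezes the register at its vertex $\omega$. The stage payoff from then on is $\omega_0\mathbf 1[b=\text{dictation}]-g^2\omega_2$.
- In dictation mode, the query carries a $(1,\mu)$-fuse. The stage payoff after the query is $\mathbf 1[b=\text{recall}]$ if the fuse was lit at the close, and $0$ otherwise.
- The trap pays $-1$. All other payoffs are $0$.

The largest cell has $d+3=H$ states.

First, we show that $v_N=0$. Player 1 obtains $0$ by opening an entry and never closing it. Conversely, let player 2 play "recall" after a listed query and "dictation" after an unlisted one.

In recall mode, Lemma 2 gives an expected stage payoff of $-g^2\lambda^{|w|}|\xi|^2\le0$ after a listed query. After an unlisted query it gives $\lambda^{|w|}(1-g^2|\xi|^2)\le0$. In dictation mode, Lemma 3 shows that the expected gain at each stage is at most the expected charge from the trap. Thus $v_N=0$.

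Second, we bound the loss. Let $\ell\ge2$ be the least integer with $(G/2)^\ell\ge32m$, and put $n=\lceil2m/(\ell-1)\rceil\le2m$. Player 1 plays an honest $(n,\ell)$-round and then a constant action. The round lasts at most $8m+2\ell+4=O(m)$ stages, which is at most $N/2$ if $c$ is small. The probability $q$ of the trap in dictation mode satisfies

$$
q\le n(2\lambda/G)^\ell\le\lambda^\ell/16 .
$$

For a stage $t$ after the round, put $\pi=P_t^{\rm r}(\text{dictation})$ and $\alpha=P_t^{\rm d}(\text{recall})$. If both $\pi<1/2$ and $\alpha<2^{-\ell-1}$ held, then

$$
\mathrm{KL}(P_t^{\rm r}\,\|\,P_t^{\rm d})\ge(1-\pi)\log\frac1\alpha-1>\frac{\ell-1}2\ge\frac mn,
$$

contrary to Lemma 4. Hence $\pi+2^\ell\alpha\ge1/2$.

Given player 1's actions, the hidden variables are independent of player 2's randomization. The expected payoff at stage $t$ is therefore

$$
\tfrac12\lambda^\ell\pi+\tfrac12\big((1-q)(2\lambda)^\ell\alpha-q\big)\ \ge\ \tfrac14(1-q)\lambda^\ell-\tfrac12q.
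$$

During the round, the expected stage payoff is at least $-q/2$. Summing over all stages gives

$$
\mathcal L_N(m)\ge N\lambda^\ell\Big(\frac{15}{128}-\frac1{32}\Big)\ge\frac{N\lambda^\ell}{12}.
$$

Finally, minimality of $\ell$ gives $\lambda^\ell\ge cm^{-\theta}$ with $\theta=\log(1/\lambda)/\log(G/2)$. As $g\to\infty$, we have $\theta\to2/d$. Choose $g$ so that $\theta\le2/d+\eta$. ∎

In this game every security strategy needs $\Omega(N)$ bits, the same order as the entire history. For $H\ge6$ and small $\eta$, this remains true even if a polynomially growing loss is accepted.

## 5 Case study: An intrusion detection game with linear loss

In Theorem 2 the loss per stage tends to zero, because the register's test weakens as the words grow longer. We now make player 1 repeat the test, so that player 2 can accumulate weak evidence against him. Only one round affects the payoff, and player 1 does not learn which until he has closed its query.

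**Theorem 3.** *Let $H\ge5$, $0<a<1-4/H$ and $\varepsilon>0$. There is a game of ambiguity $H$, with rational data, $|B|=3$ and payoffs in $\{0,1,2\}$, such that:*

1. *$v_N\le\varepsilon N$ for every $N$;*
2. *for each $N$, a single strategy of player 1 earns at least $(1/2-o(1))N$ against every $\lfloor N^a\rfloor$-bit strategy of player 2.*

*One constant action of player 2 concedes at most $N/2$.*

### 5.1 The game

Assume without loss of generality that $\varepsilon<1/2$. Put $d=H-4$ and $\mu=\lambda^2$. As $g\to\infty$,

$$
\theta:=\frac{\log G}{\log(G/\mu)}\longrightarrow\frac d{d+4}=1-\frac4H .
$$

Fix $g$ with $\theta>a$. Then fix a rational $\rho\in(0,1/2]$ with

$$
\rho+\frac{\sqrt\rho}{\varepsilon\lambda}\le\frac\varepsilon2. \tag{1}
$$

At the start, a fair coin visible to player 1 makes him a *user* or an *intruder*. In either case he plays successive rounds, each followed by one *report* stage.

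**The user** must respect the syntax of rounds, but he has no modes, register or fuses. His signs and letters within a round are free. At each report stage Nature shows him a fresh fair sign. He either plays that sign and begins another round, or plays $!$ and enters the absorbing state *user*.

**The intruder** follows the rules of Section 4.2, with a fresh mode in each round. His query also determines whether the round is *final*.

- In dictation mode, the query carries a $(\rho,\mu)$-fuse. The round is final if the fuse is lit at the close.
- In recall mode, opening the query replaces the register, with probability $\rho$, by an extra hidden state $\star$. Each letter leaves $\star$ in place with probability $\mu$, and otherwise replaces it by a random vertex of mean $0$. Vertices are popped as before. The round is final if the hidden state is $\star$ at the close.

The intruder learns whether the round is final at the report stage. After a final round he must play $!$, and he enters the absorbing state *recall* or *dictation* according to the mode. Otherwise Nature shows him a sign $e$, which he must play before beginning another round. This sign is fair in dictation mode. In recall mode it has mean $\omega_2/\Lambda$, where $\omega$ is the register's vertex.

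Player 2 is the monitor, with $B=\{\text{alarm},\text{recall},\text{dictation}\}$. The payoffs are:

| State | alarm | recall | dictation |
|---|---|---|---|
| *user* | 1 | 0 | 0 |
| *recall* | 0 | 0 | 2 |
| *dictation* | 0 | 2 | 0 |
| all others, including the trap | 0 | 0 | 0 |

Thus the monitor pays for a false alarm, or for giving the wrong diagnosis of an intrusion. The largest cell has $d+4=H$ states. Always raising the alarm concedes at most $N/2$.

Condition on the intruder's information when he closes a query of length $\ell$. In both modes, the round is final with probability $\rho\mu^\ell$. Define

$$
\kappa=\mathbf E\big[e\,\mathbf 1[\text{not final}]\big]
$$

under the same conditioning. In dictation mode, $\kappa=0$. In recall mode, a vertex of mean $0$ keeps mean $0$ under further pops, because pop is linear. Lemma 2 therefore gives $\kappa=(1-\rho)\lambda^\ell|\xi|^2/\Lambda$. Consequently,

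$$
\kappa\ge0\ \text{ always},\qquad \kappa=0\ \text{ in honest rounds},\qquad \kappa\ge\lambda^{\ell+1}\ \text{ for an unlisted recall query}. \tag{2}
$$

### 5.2 The monitor with full memory

*Proof of Theorem 3, part 1.* Let $\ell_i$ be the length of the $i$th query and $e_i$ its reported sign. The monitor computes

$$
W_0=1,\qquad W_i=W_{i-1}(1+s_ie_i),\qquad s_i=\sqrt\rho\,\lambda^{\ell_i}.
$$

Suppose that round $i$ ends with $!$. If $W_{i-1}\ge1/\varepsilon$, he raises the alarm from then on. Otherwise he plays "recall" forever if the last query was listed, and "dictation" forever if it was not. His actions before $!$ do not affect the payoff.

First, consider the user. The product formed from the signs shown to him is a nonnegative martingale with initial value $1$. By Ville's maximal inequality, it reaches $1/\varepsilon$ with probability at most $\varepsilon$. If he reaches the state *user*, all his earlier reports were the signs shown. His expected payoff at any stage is therefore at most $\varepsilon$.

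Second, consider the intruder. He can receive a positive payoff only on one of the following events:

- $E$: a dictation round is final and its query is listed;
- $E_i$: round $i$ is a final recall round, its query is unlisted, and $W_{i-1}<1/\varepsilon$.

Lemma 3 gives $\mathbf P(E)\le\rho$.

To bound the other events, set $Y_0=1$. Set $Y_i=1/W_i$ if the intruder completes round $i$ by correctly reporting a sign, and $Y_i=0$ otherwise. Condition on his information when he closes query $i$, and write $\kappa_i$ for the quantity in (2). The round is final with probability $\rho\mu^{\ell_i}=s_i^2$. Since $1/(1+se)=(1-se)/(1-s^2)$ for $e=\pm1$, the conditional expectation of $Y_i$ is at most

$$
Y_{i-1}\,\frac{1-s_i^2-s_i\kappa_i}{1-s_i^2}\ \le\ Y_{i-1}(1-s_i\kappa_i). \tag{3}
$$

If he never closes query $i$, then $Y_i=0$.

For an unlisted recall query, (2) gives $s_i\kappa_i\ge(\lambda/\sqrt\rho)\,s_i^2$. Also, $W_{i-1}<1/\varepsilon$ implies $Y_{i-1}>\varepsilon$ whenever round $i$ is reached. Taking expectations in (3) yields

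$$
\mathbf EY_{i-1}-\mathbf EY_i\ \ge\ \frac{\varepsilon\lambda}{\sqrt\rho}\,\mathbf P(E_i).
$$

The left side telescopes, so $\sum_i\mathbf P(E_i)\le\sqrt\rho/(\varepsilon\lambda)$.

By (1), the expected payoff at each stage is at most

$$
\frac12\,\varepsilon+\frac12\cdot2\Big(\rho+\frac{\sqrt\rho}{\varepsilon\lambda}\Big)\le\varepsilon .
$$

This proves part 1. ∎

The statistic $W_i$ discourages the intruder from recalling a word that he did not store. Once he is honest, the monitor's remaining task is to remember the list.

### 5.3 The monitor with bounded memory

*Proof of Theorem 3, part 2.* For large $N$, let $\ell$ be the largest integer with $\ell(G/\mu)^\ell\le N$, and put $n=\lfloor G^\ell/\ell\rfloor$. Then $\ell\to\infty$ and $n=N^{\theta-o(1)}$. Hence $m/n\to0$ for $m=\lfloor N^a\rfloor$.

Consider the following ideal process. Independent honest $(n,\ell)$-rounds are played with fair modes and without traps. Each round is independently final with probability $\rho\mu^\ell$. A nonfinal round ends with an independent fair sign. The final round ends with $!$, after which player 1 plays a constant action.

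As an intruder, player 1 plays honest rounds and makes the required reports. By (2), his play can be coupled to agree with the ideal process unless an entry leads to the trap. As a user, he simulates the ideal process with his own coins, taking the signs shown to him as his reports. This strategy does not depend on the monitor's strategy.

The ideal process has $1/(\rho\mu^\ell)$ rounds in expectation. Its duration $T$, including the last report, and the intruder's probability $q$ of being trapped satisfy

$$
\mathbf ET=\frac{(n+1)(\ell+2)+1}{\rho\mu^\ell}=O(N/\ell),\qquad
q\le\frac{n(\mu/G)^\ell}{\rho\mu^\ell}\le\frac1{\rho\ell}.
$$

In the ideal process, condition on the index of the final round, and consider a stage $t>T$. This index is independent of all modes, words and marked positions, so Lemma 4 applies to the final round. By Pinsker's inequality, $P_t^{\rm r}$ and $P_t^{\rm d}$ are within total variation distance $\sqrt{m/n}$.

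The user and the intruder have the same law of actions in the ideal process. The expected stage payoff is therefore

$$
\tfrac14\big(P_t^{\rm r}(\text{alarm})+P_t^{\rm d}(\text{alarm})\big)+\tfrac12\big(P_t^{\rm r}(\text{dictation})+P_t^{\rm d}(\text{recall})\big).
$$

Replacing $P_t^{\rm d}$ by $P_t^{\rm r}$ makes this expression equal to $1/2$, and changes it by at most $\frac12\sqrt{m/n}$.

Traps reduce the expected payoff by at most $q$ per stage. Since all payoffs are nonnegative, the total is at least

$$
\tfrac12\big(1-\sqrt{m/n}\big)(N-\mathbf ET)-qN=\big(\tfrac12-o(1)\big)N .
$$

This proves part 2. ∎

### 5.4 Private types on both sides

The examples also bear on the extension proposed at the end of [1]. In that setting the state is a pair of private types, and each player observes his own type exactly.

**Corollary 1.** *The values and lower bounds in Theorems 2 and 3 also occur in finite games where the state is a pair of private types, actions are public, and player 1 alone controls the joint transition of the types. Player 2's action and memory update may depend on his current type.*

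*Proof.* Label the states in each cell by distinct elements of $\mathbb Z/H\mathbb Z$. At each stage, draw a fresh uniform $h\in\mathbb Z/H\mathbb Z$. Give player 2 the type $h$. Give player 1 the current cell together with the state's label minus $h$. The pair of types determines the original state, and hence the payoffs and transitions.

If one player ignores his share of the label, the other player's share is independent noise, equivalent to private randomization. Every strategy constructed in the proofs of Theorems 2 and 3 ignores these shares. Its guarantee is therefore unchanged. ∎

The separation of the two transition laws in [6] thus cannot simply be dropped. In general, no statistic consisting of a bounded number of real variables, such as a belief and a regret, can support near-optimal play when stored with polylogarithmically many digits. Some restriction on precision is unavoidable in such a statement, since one exact real number can encode the whole history.

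## 6 Conclusion and future work

The compression achieved by the regret vector of [1] depends on the controller seeing the state exactly. With ambiguity $H\ge2$, a rounded regret function still gives sublinear loss with sublinear memory, but for large $H$ the possible saving is small. With a small linear memory, the worst-case loss exponent is $1-(2+o(1))/H$. For sublinear loss and $H\ge5$, the worst-case memory exponent lies between $1-4/H$ and $1-2/(H+1)$.

Two questions remain open. The bounds on the second exponent differ by about a factor of two in their distance from $1$, and we do not know which, if either, is sharp. Our constructions also require $H\ge4$ and $H\ge5$ respectively. We have not determined whether confusing just two or three states can already force polynomial memory.
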